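# Domain Randomization Can Need Fewer Samples than Robust Control for Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many experiments domain randomization needs in order to learn the linear quadratic regulator. Fujinami, Lee, Matni and Pappas proved that randomizing over a confidence ellipsoid attains the optimal rate after a burn-in proportional to the number of unknown parameters. They conjectured that the true burn-in lies between those of robust control and certainty equivalence. We show that it can be far below both, once at most a $\delta$ fraction of the ellipsoid is discarded. In the main term of our burn-in, the parameter dimension is replaced by the number of inputs plus an effective rank of the closed loop. The excess cost keeps the optimal rate, with leading constant one. On an explicit family of systems, our burn-in is optimal among all algorithms up to logarithms, while robust control needs more data by a factor almost as large as the parameter dimension.

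## 1. Introduction

A controller designed on a learned model has to tolerate the errors of that model. Certainty equivalence (CE) ignores these errors, robust control (RC) guards against every error in a confidence set, and domain randomization (DR) averages over them (Tobin et al., 2017). It is natural to regard DR as a compromise, and to expect RC to be the first to succeed as data accumulate. In high dimension, however, a confidence set contains errors concentrated on the most sensitive directions of the plant, and actual estimation errors almost never look like this.

We study this effect for the linear quadratic regulator (LQR). The system is
$$X_{t+1}=A^\star X_t+B^\star U_t+W_t,\qquad X_t\in\mathbb R^n,\quad U_t\in\mathbb R^m, \tag{1}$$
with independent noise $W_t\sim\mathcal N(0,I)$ and unknown parameter $\theta^\star=[A^\star\ B^\star]$. On a system $\theta$, the feedback $U_t=KX_t$ has cost
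$$C(K,\theta)=\limsup_{T\to\infty}\mathbf E^K_\theta\Big[\frac1T\sum_{t=1}^T\big(\|X_t\|_Q^2+\|U_t\|_R^2\big)\Big].$$
Given a distribution $\mathcal D$ built from data, DR returns
$$K_{\mathsf{DR}}(\mathcal D)\in\operatorname*{argmin}_K\ \mathbf E_{\theta\sim\mathcal D}\,C(K,\theta). \tag{2}$$

Theorem 1 of Fujinami et al. (2025a) takes $\mathcal D$ uniform on a confidence ellipsoid. It shows that (2) attains the optimal rate, with leading constant 40, once the number of experiments satisfies
$$N\gtrsim N_{\mathsf{ID}}+\|P^\star\|^{11}\tau_B^{16}\,\frac{d_\theta+\log(2/\delta)}{\lambda}.$$
Here $d_\theta=n(n+m)$, $P^\star$ is the Riccati solution and $\tau_B=\|B^\star\|\vee1$. The number $\lambda$ is the smallest eigenvalue of the Fisher information, $\delta$ is the failure probability, and $N_{\mathsf{ID}}$ is a burn-in for least squares.

### 1.1 Contributions

- **A burn-in governed by an effective dimension.** We screen the ellipsoid with a pilot controller obtained from one Riccati equation. Up to logarithms, the burn-in of DR becomes $\gamma^2(r+m)+(1+\gamma)(n+m)$. Here $\gamma$ is a Fisher-weighted closed-loop gain, which can always be taken at most $2\|P^\star\|/\sqrt\lambda$, and $r\in[1,n]$ is an effective rank (Theorem 1).
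- **A sharper excess cost.** The leading constant drops from 40 to 1. The remainder is controlled by the spectral norm of the estimation error, so the leading term can dominate with far fewer experiments than parameters.
- **Separation from RC and CE.** On a family of systems we prove a lower bound for all algorithms that matches our burn-in up to logarithms (Theorem 2). On one single-input member, screened DR needs $O(n^2\log^3n)$ experiments, while RC and unscreened DR need $\Omega(n^4)$. The burn-in of CE is unbounded over the family.

### 1.2 Related Work

**Domain randomization.** The closest work is Fujinami et al. (2025a), whose setting and ellipsoid we adopt. Their algorithm skips scenarios that the current iterate fails to stabilize, which is similar in spirit to our screening. Later papers study the optimization of (2) (Fujinami et al., 2025b, 2026; Nguyen-Le and Matni, 2026; Pasdar and Adib Yaghmaie, 2026) and certified uncertainty sets for it (Modares, 2026). Truncated posteriors were used for LQR synthesis by von Rohr et al. (2021). We know of no earlier proof that DR can have a shorter burn-in than RC.

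**Identification and control.** Dean et al. (2020) analyzed robust synthesis. Mania et al. (2019), Wagenmaker et al. (2021) and Lee et al. (2023) established the rate of CE and its optimality. Perdomo et al. (2021) obtained dimension-free regret bounds for trace-class noise, starting from an estimate that is accurate in spectral norm. Our burn-in can end before the spectral-norm error falls below the stability margin. Hu et al. (2022) shorten stabilization by learning only the unstable subspace, with a dedicated experiment. Our lower bound builds on the sign ambiguity used by Tsiamis et al. (2022) and on the co-stabilization viewpoint of Zeng et al. (2023).

**Robust control.** The objective of our pilot is known as a robustness-promoting regularizer in data-driven LQR (De Persis and Tesi, 2021; Zhao et al., 2025). Our contribution is its analysis in terms of an effective rank and its use for screening. We also use two classical ideas: the inner factor of an LQR problem (Zhou et al., 1996), and the conformal-mapping treatment of gain margins (Tannenbaum, 1980).

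**Notation.** The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For a function on the unit circle, $\|f\|_\infty=\sup_{|z|=1}\|f(z)\|$. The symbol $\lesssim$ hides universal constants, and $\mathsf{poly}$ denotes a polynomial with universal coefficients. We fix $\delta\in(0,1)$ and write
$$p=n+m,\qquad \ell=\log(2/\delta),\qquad q=p+\ell.$$

## 2. Problem Formulation

As in Fujinami et al. (2025a), $\theta^\star$ is stabilizable, all its entries are unknown, $Q\succeq I$ and $R=I$. Thus $C(K,\theta)$ is finite exactly when $K$ stabilizes $\theta$.

Let $K(\theta)$ be the optimal gain and $\Sigma^K(\theta)$ the stationary state covariance. Put $K^\star=K(\theta^\star)$, $\Sigma^\star=\Sigma^{K^\star}(\theta^\star)$ and $\Psi=I+B^{\star\top}P^\star B^\star$. The excess cost of a stabilizing gain is (Fazel et al., 2018)
$$\mathsf{Gap}(K):=C(K,\theta^\star)-C(K^\star,\theta^\star)=\operatorname{tr}\big(\Psi(K-K^\star)\Sigma^K(\theta^\star)(K-K^\star)^\top\big). \tag{3}$$
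The sensitivity matrix $H$ is defined by
$$\|X\|_H^2=\operatorname{vec}(X)^\top H\operatorname{vec}(X)=\big\|\Psi^{1/2}\,DK(\theta^\star)[X]\,(\Sigma^\star)^{1/2}\big\|_F^2 .$$
This is the normalization used in the proofs of Fujinami et al. (2025a).

The data are $N$ independent trajectories of (1) of length $T\ge2$, with $X_1=0$ and independent inputs $U_t\sim\mathcal N(0,\Sigma_u)$, where $\Sigma_u\succ0$. Let $\hat\theta$ be the least squares estimate. With $\phi_t=[X_t;U_t]$, set
$$\Gamma=\mathbf E\sum_{t=1}^T\phi_t\phi_t^\top\succ0,\qquad V=\sum_{i=1}^N\sum_{t=1}^T\phi_t^i\phi_t^{i\top},\qquad \hat\Gamma=V/N .$$
The Fisher information is $\mathsf{FI}=\Gamma\otimes I$, and $\lambda=\lambda_{\min}(\Gamma)$. The confidence ellipsoid of Fujinami et al. (2025a) is
$$G=\big\{\theta:\|(\theta-\hat\theta)V^{1/2}\|_F\le4\sqrt{d_\theta+\ell}\big\}.$$
For $\theta=[A\ B]$, the closed-loop response from noise to state and input is
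$$\Phi_{K,\theta}(z)=\begin{bmatrix}I\\K\end{bmatrix}(zI-A-BK)^{-1}.$$

### 2.1 Controller Synthesis Approaches

- **Certainty equivalence** returns $K(\hat\theta)$.
- **Robust control** minimizes $\sup_{\theta\in G}\big(C(K,\theta)-C(K(\theta),\theta)\big)$.
- **Unscreened DR** solves (2) with $\mathcal D$ uniform on $G$.
- **Screened DR** first computes a pilot $K_0$, the optimal gain of $\hat\theta$ for the stage cost $\phi^\top\hat\Gamma^{-1}\phi$. It then solves (2) with $\mathcal D$ uniform on $G_0$, where
$$G_1=\{\theta\in G:\|(\theta-\hat\theta)V^{1/2}\|\le20\sqrt q\},$$
$$G_0=\{\theta\in G_1: K_0\text{ stabilizes }\theta\text{ and }\|V^{-1/2}\Phi_{K_0,\theta}\|_\infty\le1\}.$$

The pilot keeps the closed loop where the data are plentiful. It ignores $Q$ and $R$, so in general it does not converge to $K^\star$. The screened distribution has no tuning parameter other than $\delta$, and it can be sampled by rejection from $G$.

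## 3. Sample Efficiency Bounds

| Method | Leading term, times $N$ | Burn-in | Source |
|---|---|---|---|
| CE | $4\operatorname{tr}(H\mathsf{FI}^{-1})$ | $d_\theta\lVert P^\star\rVert^{10}/\lambda$ | Fujinami et al. (2025a), after Wagenmaker et al. (2021) |
| RC | $64d_\theta\lVert H\mathsf{FI}^{-1}\rVert$ | $d_\theta(\lVert P^\star\rVert^4\vee r_0^{-2})/\lambda$ | Fujinami et al. (2025a) |
| Unscreened DR | $40\operatorname{tr}(H\mathsf{FI}^{-1})$ | $d_\theta\lVert P^\star\rVert^{11}\tau_B^{16}/\lambda$ | Fujinami et al. (2025a) |
| Screened DR | $\operatorname{tr}(H\mathsf{FI}^{-1})$ | $\gamma^2(r+m)+(1+\gamma)p$ | Theorem 1 |

*Table 1. Upper bounds, without logarithms and deviation terms. The first three rows also require $N\ge N_{\mathsf{ID}}$. The number $r_0$ is the robust stabilizability radius of Fujinami et al. (2025a).*

The burn-in is the number of experiments from which a finite bound on the excess cost holds. No algorithm improves on the rate $\operatorname{tr}(H\mathsf{FI}^{-1})/N$ by more than a constant in the local minimax sense (Wagenmaker et al., 2021).

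### 3.1 Sample Efficiency of Screened Domain Randomization

We begin with a deterministic statement about arbitrary sampling distributions. The results of this subsection are proved in Appendix C.

**Lemma 1.** *There is $\Lambda_0=\mathsf{poly}(\|P^\star\|,\tau_B)$ with the following properties.*

*(i) If $\mathbf E_{\mathcal D}C(K,\theta)<\infty$, then $K$ stabilizes every interior point of the support of $\mathcal D$. If moreover the support contains $\{\theta:\|\theta-\theta^\star\|_F<s\}$ for some $s\in(0,1]$, then $\mathsf{Gap}(K)\le\Lambda_0ms^{-8}$.*

*(ii) Suppose $\mathcal D$ has mean $\bar\theta$, and $\|\theta-\theta^\star\|\le\varepsilon\le1/\Lambda_0$ on its support. Then (2) has a unique minimizer, and*
$$\sqrt{\mathsf{Gap}(K_{\mathsf{DR}}(\mathcal D))}\le\|\bar\theta-\theta^\star\|_H+\Lambda_0\sqrt m\,\varepsilon^2 .$$

By part (i), we want a support that surrounds $\theta^\star$ and that one gain can stabilize. The following quantities determine when $G_0$ is such a set.

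**Definition 1 (Gain and effective rank).** Let $\bar K$ be any gain that stabilizes $\theta^\star$, and put $\mathcal T=\Gamma^{-1/2}\Phi_{\bar K,\theta^\star}$. Define
$$\gamma=\|\mathcal T\|_\infty,\qquad r=\frac1\gamma\sup_{|z|=1}\|\mathcal T(z)\|_*\in[1,n],\qquad L=\log(ep\chi\gamma),$$
where $\chi=\|\Gamma_{xx}\|^{1/2}$ and $\Gamma_{xx}$ is the state block of $\Gamma$.

The gain $\bar K$ appears only in the analysis, so it may be chosen to make the bound as small as possible.

**Theorem 1.** *There is a universal constant $c_0$ such that the following holds for every stabilizing $\bar K$. Suppose that*
$$N\ge c_0\big[L^2\gamma^2(r+m+L+\ell)+(1+L\gamma)\,q\big]. \tag{4}$$
*Then, with probability at least $1-\delta$, screened DR is well defined and the following hold for each of its minimizers $K_{\mathsf{DR}}$.*

*(a) With $\Lambda=\mathsf{poly}(\|P^\star\|,\tau_B,\|\Gamma\|,1/\lambda,L\gamma)$,*
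$$\sqrt{\mathsf{Gap}(K_{\mathsf{DR}})}\le\sqrt{\frac{\operatorname{tr}(H\mathsf{FI}^{-1})}N}+\sqrt{\frac{2\|H\mathsf{FI}^{-1}\|\log(5/\delta)}N}+\Lambda\frac{\sqrt m\,q}{N}.$$

*(b) $K_{\mathsf{DR}}$ stabilizes every $\theta$ with $\|(\theta-\theta^\star)\Gamma^{1/2}\|_F<\min\big\{\frac1{400L\gamma},\frac12\sqrt{q/N}\big\}$.*

*(c) Screening removes at most a $\delta$ fraction of the volume of $G$.*

The burn-in (4) does not depend on the cost weights. It also suffices that $N\gtrsim L^2\gamma^2(r+m+L+\ell)+q^2$. Thus, apart from logarithms, the state dimension enters additively and does not multiply $\gamma^2$.

The theorem also gives an improvement when the effective rank is large. For $\bar K=K^\star$ we have $\gamma\le2\|P^\star\|/\sqrt\lambda$ (Appendix A). So on every instance, (4) holds once
$$N\gtrsim q+L^2\|P^\star\|^2\,\frac{q+L}{\lambda}.$$

When $\operatorname{tr}(H\mathsf{FI}^{-1})$ is of order $nm$ and $m+\ell\lesssim n$, the last term in (a) is negligible for $N\gg\Lambda^2n$. For smaller $N$ satisfying (4), the theorem gives stability, the margin (b) and a polynomial cost bound, but it does not assert near-optimal cost.

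### 3.2 Comparison with Robust Control and Certainty Equivalence

**Example 1.** Fix $1\le k\le n$, $g\ge5$, $a\in(1,2]$ and $b>0$. For an orthogonal $k\times k$ matrix $O$, let $m=k$ and
$$A^\star=\begin{bmatrix}aI_k&0\\0&0\end{bmatrix},\quad B^\star=b\begin{bmatrix}O\\0\end{bmatrix},\quad Q=I,\quad T=2,\quad\Sigma_u=(gb)^{-2}I .$$
Then $\Gamma=\operatorname{diag}\big((1+g^{-2})I_k,\ I_{n-k},\ 2\Sigma_u\big)$. The gain $\bar K=-(a/b)[O^\top\ 0]$ makes the closed-loop matrix zero. Hence $\mathcal T(z)$ has $k$ singular values equal to
$$\gamma=\big((1+g^{-2})^{-1}+a^2g^2/2\big)^{1/2}\in[g/\sqrt2,\sqrt3g],$$
and $n-k$ singular values equal to one. If $g\ge n$, then $r\le k+2$ and $L\lesssim\log g$. So, uniformly in $a$, $b$ and $O$, condition (4) holds once
$$N\gtrsim g^2(k+\ell)\log^3g. \tag{5}$$

**Theorem 2.** *Consider Example 1.*

*(a) Let $\delta\le1/4$. Any algorithm that, for every $O$, returns a stabilizing gain with probability at least $1-\delta$ needs $N\gtrsim g^2(k+\ell)$.*

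*(b) Let $c_0q\le N\le g^2(d_\theta+\ell)/17$. With probability at least $1-\delta$, the objectives of RC and of unscreened DR are infinite for every gain. If $c_0q\le N\le g^2q/17$, the same holds with $G_1$ in place of $G$.*

*(c) Let $k=1$, and fix $n$ and $g$. For every sufficiently large $N$, there are $a$ and $b$ for which CE fails to stabilize $\theta^\star$ with probability at least $1/3$.*

The proof is in Appendix D. Part (a) shows that (5) is optimal up to the factor $\log^3g$. Part (b) shows that Theorem 1 is false without screening, and that the spectral-norm test alone is not enough.

For $k=1$, $g=n$ and fixed $\delta$, screened DR has burn-in $O(n^2\log^3n)$. RC has burn-in $\Omega(n^4)$ on $G$ and $\Omega(n^3)$ on $G_1$.

## 4. Discussion

**Algorithmic considerations.** Screening costs one Riccati solve, followed by a spectral norm, a stability check and an $\mathcal H_\infty$ norm for each scenario. The pilot is also a feasible starting point for a gradient method. Theorem 1 concerns exact minimizers of the population objective. Lemma 1(ii) also covers finitely many scenarios drawn in pairs $\hat\theta\pm\Delta_j$, but we do not know how many scenarios suffice at the burn-in (4).

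**Theoretical extensions.**

- Our lower bound is for a family in which $r$ and $m$ are comparable. An instance-wise characterization of the burn-in remains open.
- Theorem 2(b) concerns the standard confidence sets. Worst-case synthesis over $G_0$ would also stabilize $\theta^\star$ under (4), so the gain comes from the choice of models on which the controller is evaluated.
- It would be useful to know whether the leading term of Theorem 1(a) dominates at a sample size governed by $r+m$.

## 5. Conclusion

The dependence of the burn-in of domain randomization on the parameter dimension is caused by a very small part of the confidence ellipsoid. Removing that part preserves the optimal rate. The resulting burn-in is governed by an effective dimension, and it can be far shorter than those of robust control and certainty equivalence.

## Appendix A. Perturbation Analysis

We first record two facts about Definition 1.

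Let $\bar M=A^\star+B^\star\bar K$. Then $(zI-\bar M)^{-1}=[I\ 0]\Gamma^{1/2}\mathcal T(z)$ has norm at most $\chi\gamma$ on the unit circle. The average of $z(zI-\bar M)^{-1}$ over the circle is $I$. Hence $\chi\gamma\ge1$ and $L\ge1$.

Next take $\bar K=K^\star$. Let $|z|=1$, $x=(zI-\bar M)^{-1}w$ and $\xi=[x;K^\star x]$. The Riccati equation gives
$$\|\xi\|^2\le x^*P^\star x-(zx-w)^*P^\star(zx-w)\le2\|P^\star\|\|\xi\|\|w\|.$$
Therefore $\gamma\le2\|P^\star\|/\sqrt\lambda$ for this choice.

The next lemma shows that an LQR gain is nearly optimal in $\mathcal H_\infty$, simultaneously for every disturbance direction.

**Lemma 2.** *Let $\theta$ be stabilizable and $\Omega\succ0$. Let $K_\Omega$ and $P$ be the optimal gain and the Riccati matrix of $\theta$ for the stage cost $\phi^\top\Omega\phi$. Put $\tau=\|P\|\,\|(\Omega^{-1})_{xx}\|$. For every stabilizing $K$ and every $v\in\mathbb C^n$,*
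$$\|\Omega^{1/2}\Phi_{K_\Omega,\theta}\,v\|_\infty\le(6+2\log\tau)\,\|\Omega^{1/2}\Phi_{K,\theta}\,v\|_\infty .$$

*Proof.* For a square-summable noiseless trajectory $(x_t,u_t)_{t\ge0}$ of $\theta$, put
$$y_t=\Omega^{1/2}[x_t;u_t],\qquad e_t=(\Omega_{uu}+B^\top PB)^{1/2}(u_t-K_\Omega x_t).$$
Completing squares gives
$$\sum_t\|y_t\|^2=x_0^*Px_0+\sum_t\|e_t\|^2. \tag{6}$$
Identify a sequence with its transform, $y(z)=\sum_ty_tz^{-t}$. Let $\mathcal I(z)=\sum_{t\ge0}\mathcal I_tz^{-t}$ be the transfer function from $e$ to $y$ when $x_0=0$. Let $y^\circ$ be the output of the optimal trajectory from $x_0=v$. Every trajectory from $v$ has $y=y^\circ+\mathcal Ie$. By (6), $\mathcal I^*\mathcal I=I$ on the circle, and $y^\circ$ is orthogonal to $\mathcal Ie$ for every square-summable $(e_t)_{t\ge0}$. Consequently
$$h:=\mathcal I^*y^\circ=\sum_{j\ge1}h_jz^j,\qquad h_j=\sum_{t\ge0}\mathcal I_{t+j}^\top y_t^\circ .$$

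Now let $y$ be generated by $K$ from $v$. Since $\mathcal I^*y=h+e$, the function $h$ consists of the positive powers of $z$ in $\mathcal I^*y$. Also $y^\circ=(I-\mathcal I\mathcal I^*)y+\mathcal Ih$, so $\|y^\circ\|_\infty\le\|y\|_\infty+\|h\|_\infty$.

The sum of the first $J$ terms of $h$ is the convolution of $\mathcal I^*y$ with the kernel $\sum_{j=1}^Je^{ij\omega}$. On $[-\pi,\pi]$ this kernel is bounded by $\min\{J,\pi/|\omega|\}$. So the sum has norm at most $(1+\log J)\|y\|_\infty$.

For the remaining terms, note that $x_t^*Px_t\le\tau\|y_t\|^2$. Hence $\tau\ge1$, and $x_t^*Px_t$ contracts by the factor $1-1/\tau$ at each step under $K_\Omega$. It follows that $\sum_{t\ge j}\|\mathcal I_tu\|^2\le e^{-(j-1)/\tau}$ for unit vectors $u$ and $j\ge1$. By optimality and Parseval's identity, $\sum_t\|y_t^\circ\|^2\le\|y\|_\infty^2$. Cauchy–Schwarz now gives $\|h_j\|\le e^{-(j-1)/(2\tau)}\|y\|_\infty$, and so
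$$\sum_{j>J}\|h_j\|\le4\tau e^{-J/(2\tau)}\|y\|_\infty .$$
Taking $J=\lceil2\tau\log(4\tau)\rceil\le9\tau^2$ yields $\|y^\circ\|_\infty\le(3+\log J)\|y\|_\infty$, which proves the claim. ∎

We now define a seminorm that measures only the part of a model error that can destabilize the pilot. Let
$$\mathcal A(z)=([zI\ \ 0]-\theta^\star)\Gamma^{1/2},$$
so that $\mathcal A(z)\mathcal T(z)=I$. Let $\Pi(z)$ be the orthogonal projector onto $\ker\mathcal A(z)$. It has rank $m$. The singular value decomposition gives
$$\mathcal T=\gamma S_LUS_R,\qquad S_L=(\mathcal T\mathcal T^*/\gamma^2)^{1/4},\qquad S_R=(\mathcal T^*\mathcal T/\gamma^2)^{1/4}.$$
Here $S_L$, $U$ and $S_R$ are contractions, and $\|S_L\|_F^2=\|S_R\|_F^2\le r$. For $X\in\mathbb R^{n\times p}$, set
$$|X|_{\mathsf s}=\sup_{|z|=|z'|=1}\max\big\{\|S_R(z')XS_L(z)\|,\ \|S_R(z')X\Pi(z)\|\big\}\ \le\ \|X\|.$$
Finally, write $\theta_X=\theta^\star+X\Gamma^{-1/2}$ and $\beta=1/(400L\gamma)$.

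**Lemma 3.** *Suppose $\Gamma/2\preceq\hat\Gamma\preceq2\Gamma$ and $|X|_{\mathsf s},|Y|_{\mathsf s}\le\beta$. Then $\theta_X$ is stabilizable. Its optimal gain $K_0$ for the weight $\Omega=\hat\Gamma^{-1}$ stabilizes $\theta_Y$, and*
$$\|\Gamma^{-1/2}\Phi_{K_0,\theta_Y}\|_\infty\le98L\gamma .$$

*Proof.* Put $\nu(v)=\sup_{|z|=1}\|S_R(z)v\|\le\|v\|$.

*Step 1: the reference gain on $\theta_X$.* We have $zI-\theta_X[I;\bar K]=(I-X\mathcal T(z))(zI-\bar M)$. Since $\|\gamma S_RXS_LU\|\le\gamma\beta\le1/2$, this matrix is invertible on the circle. The same holds for $tX$ with $t\in[0,1]$. By continuity of eigenvalues, $\bar K$ stabilizes $\theta_X$. Moreover,
$$\Gamma^{-1/2}\Phi_{\bar K,\theta_X}=\mathcal T(I-X\mathcal T)^{-1}=\gamma S_LU(I-\gamma S_RXS_LU)^{-1}S_R .$$
Therefore $\|\Gamma^{-1/2}\Phi_{\bar K,\theta_X}v\|_\infty\le2\gamma\nu(v)$.

*Step 2: the pilot on $\theta_X$.* Apply Lemma 2 to $\theta_X$ with $K=\bar K$. Step 1 and optimality give $\|P\|\le8\gamma^2$. Hence $\tau\le16\chi^2\gamma^2$ and $6+2\log\tau\le12L$. Passing between the weights $\hat\Gamma^{-1}$ and $\Gamma^{-1}$ costs a factor of two in total, so
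$$\|\Gamma^{-1/2}\Phi_{K_0,\theta_X}v\|_\infty\le48L\gamma\,\nu(v)\qquad\text{for all }v\in\mathbb C^n. \tag{7}$$

*Step 3: the pilot on $\theta_Y$.* Fix $|z|=1$ and $x\in\mathbb C^n$. Put
$$\xi=\Gamma^{-1/2}[I;K_0]x,\qquad w=(zI-\theta_Y[I;K_0])x=(\mathcal A(z)-Y)\xi .$$
Then $\xi_0=\xi-\mathcal T(z)(w+Y\xi)$ lies in $\ker\mathcal A(z)$. With $y=S_R(z)(w+Y\xi)$, this gives
$$\xi=\Pi(z)\xi_0+\gamma S_L(z)U(z)y .$$
Let $\alpha=\|\xi_0\|+\gamma\|y\|$. By the definition of the seminorm, $\nu(X\xi)\le\beta\alpha$ and $\nu(Y\xi)\le\beta\alpha$. In particular $\|y\|\le\|w\|+\beta\alpha$. Together with $\alpha\le\|\xi\|+2\gamma\|y\|$, this yields
$$\alpha\le2\|\xi\|+4\gamma\|w\|.$$

On the other hand, $(zI-\theta_X[I;K_0])x=w+(Y-X)\xi$. Thus $\xi=\Gamma^{-1/2}\Phi_{K_0,\theta_X}(z)\big(w+(Y-X)\xi\big)$, and (7) gives
$$\|\xi\|\le48L\gamma(\|w\|+2\beta\alpha)\le49L\gamma\|w\|+\tfrac12\|\xi\| .$$
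Hence $\|\xi\|\le98L\gamma\|w\|$. This is the claimed norm bound, and it excludes closed-loop eigenvalues on the circle.

The same argument applies to $(tX,tY)$ for every $t\in[0,1]$. The optimal gain of the stabilizable system $\theta_{tX}$ is continuous in $t$, and at $t=0$ it stabilizes $\theta^\star$. So the closed loop is stable at $t=1$. ∎

## Appendix B. Least Squares Analysis

A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. We use three standard facts about such a matrix $Z$ (see Vershynin, 2018).

- **(G1)** If $f$ is 1-Lipschitz for the Frobenius norm, then $\mathbf Ee^{t(f(Z)-\mathbf Ef(Z))}\le e^{t^2/2}$. Hence $f(Z)\le\mathbf Ef(Z)+\sqrt{2u}$ with probability at least $1-e^{-u}$.
- **(G2)** For real matrices $S,S'$, Chevet's inequality gives $\mathbf E\|SZS'\|\le\|S\|_F\|S'\|+\|S\|\|S'\|_F$. Splitting into real and imaginary parts extends this to complex matrices, with a factor of four.
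- **(G3)** If $Z$ is $N\times p$ with $N\ge p$, then all its singular values are within $\sqrt p+s$ of $\sqrt N$ with probability at least $1-2e^{-s^2/2}$.

In the rest of the paper, $Z$ is an $n\times p$ standard Gaussian matrix.

**Lemma 4.** $\mathbf E|Z|_{\mathsf s}\lesssim\sqrt{r+m+L}$.

*Proof.* The resolvent identity gives $\|\mathcal T(z)-\mathcal T(z')\|\le\chi\gamma^2|z-z'|$. Positive semidefinite matrices satisfy $\|S^{1/4}-S'^{1/4}\|\le\|S-S'\|^{1/4}$ (Bhatia, 1997, Theorem X.1.1). So $S_L$ and $S_R$ change by at most $(2\chi\gamma|z-z'|)^{1/4}$ between $z$ and $z'$.

Let $\xi\in\ker\mathcal A(z)$ be a unit vector. Then $\xi-\mathcal T(z')\mathcal A(z')\xi$ lies in $\ker\mathcal A(z')$ and is within $\chi\gamma|z-z'|$ of $\xi$. The same holds with $z$ and $z'$ exchanged, so $\|\Pi(z)-\Pi(z')\|\le\chi\gamma|z-z'|$.

Restrict both frequencies to a grid of spacing $1/(2\chi\gamma p^2)$. This changes $|Z|_{\mathsf s}$ by at most $2p^{-1/2}\|Z\|$, which has mean at most 4. What remains is a maximum of $e^{O(L)}$ functions of $Z$. Each is 1-Lipschitz, and each has mean $\lesssim\sqrt{r+m}$ by (G2). By (G1), taking the maximum adds $O(\sqrt L)$ to the mean. ∎

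**Lemma 5.** *Let $N\ge c_0q$ and $E=\sqrt N(\hat\theta-\theta^\star)\Gamma^{1/2}$. There are a standard Gaussian matrix $Z$, defined on the same probability space as the data, and a number $\eta\lesssim\sqrt{q/N}$ such that, with probability at least $1-3\delta/5$,*
$$\|E-Z\|\le\eta\sqrt q,\qquad \Gamma/2\preceq\hat\Gamma\preceq2\Gamma,$$
$$\|(\hat\theta-\theta^\star)V^{1/2}\|\le4\sqrt q,\qquad\|(\hat\theta-\theta^\star)V^{1/2}\|_F\le3\sqrt{d_\theta+\ell}.$$

*Proof.* *Construction of $Z$.* Let $\mathcal F_t$ be generated by the inputs up to time $t$ and the noise before time $t$. The $N\times p$ matrix with rows $\phi_t^{i\top}$ equals $Y_tD_t\Gamma^{1/2}$. Here $D_t$ is deterministic with full row rank, $\sum_tD_t^\top D_t=I$, and $Y_t$ is an $\mathcal F_t$-measurable standard Gaussian matrix with at most $p$ columns.

Write the polar decomposition $Y_t=\sqrt N\,O_tS_t$, where $S_t=(Y_t^\top Y_t/N)^{1/2}$. Let $\mathbf W_t$ be the $N\times n$ noise matrix at time $t$, and put $Z_t=\mathbf W_t^\top O_t$. Then $Z_t$ is standard Gaussian, independent of $\mathcal F_t$, and $\mathcal F_{t+1}$-measurable. So the $Z_t$ are independent, and $Z=\sum_tZ_tD_t$ is standard Gaussian. The normal equations read
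$$E=\Xi\bar S^{-1},\qquad\Xi=\sum_tZ_tS_tD_t,\qquad\bar S=\sum_tD_t^\top S_t^2D_t=\Gamma^{-1/2}\hat\Gamma\Gamma^{-1/2}.$$

*The covariance.* Let $\Upsilon=\sum_tD_t^\top(S_t-I)^2D_t$. Integrating (G3) gives $\mathbf E\exp(N\|S_t-I\|^2/8)\le3e^{p/4}$. For a unit vector $x$, the number $x^\top\Upsilon x$ is at most a convex combination of the $\|S_t-I\|^2$, with weights $\|D_tx\|^2$. By Jensen's inequality, $\mathbf E\exp(Nx^\top\Upsilon x/8)\le3e^{p/4}$.

A union bound over a $1/4$-net of size $9^p$ gives $\|\Upsilon\|\le\eta_0^2$ with probability at least $1-\delta/15$, where $\eta_0\lesssim\sqrt{q/N}$. The triangle inequality gives $|(x^\top\bar Sx)^{1/2}-1|\le(x^\top\Upsilon x)^{1/2}$ for unit $x$. So $\|\bar S-I\|\le3\eta_0$ on this event, when $c_0$ is large.

*The martingale.* Fix $X$ with $\|X\|_F=1$. Then $\langle X,\Xi-Z\rangle$ is a sum of conditionally centered Gaussian increments, whose conditional variances add up to $\operatorname{tr}(X\Upsilon X^\top)\le\|\Upsilon\|$. The exponential martingale gives
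$$\mathbf P\big(\langle X,\Xi-Z\rangle>\eta_0\sqrt{2u},\ \|\Upsilon\|\le\eta_0^2\big)\le e^{-u}.$$
Apply this on a net of $9^{n+p}$ rank-one matrices, and on a $1/2$-net of the Frobenius sphere of size $5^{d_\theta}$. Outside an event of probability $2\delta/15$,
$$\|\Xi-Z\|\lesssim\eta_0\sqrt q,\qquad\|\Xi-Z\|_F\lesssim\eta_0\sqrt{d_\theta+\ell}.$$

*Conclusion.* Use (G1) with $u=\log(5/\delta)\le2.33\,\ell$. Outside an event of probability $2\delta/5$, we have $\|Z\|\le3\sqrt q$ and $\|Z\|_F\le2.5\sqrt{d_\theta+\ell}$. For large $c_0$, the claims now follow from
$$E-Z=(\Xi-Z)\bar S^{-1}+Z(\bar S^{-1}-I),\qquad(\hat\theta-\theta^\star)V^{1/2}=E\,\Gamma^{-1/2}\hat\Gamma^{1/2},$$
because $\|\Gamma^{-1/2}\hat\Gamma^{1/2}\|^2=\|\bar S\|\le1+3\eta_0$. ∎

**Lemma 6.** *Let $E'$ be uniform on the Frobenius ball of radius $4\sqrt{d_\theta+\ell}$ in $\mathbb R^{n\times p}$. Let $f\le\|\cdot\|_F$ be a seminorm. With probability at least $1-\delta/2$,*
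$$f(E')\le8\big(\mathbf Ef(Z)+\sqrt{2\ell}\big).$$

*Proof.* If $\ell>d_\theta$, the bound holds surely. Otherwise the radius is at most $8\mu$, where $\mu=\mathbf E\|Z\|_F\ge\sqrt{d_\theta/2}$. The direction $\omega=Z/\|Z\|_F$ is uniform on the sphere and independent of $\|Z\|_F$. So Jensen's inequality gives $\mathbf Ee^{t\mu f(\omega)}\le\mathbf Ee^{tf(Z)}$ for $t\ge0$. By (G1), $\mu f(\omega)\le\mathbf Ef(Z)+\sqrt{2\ell}$ with probability at least $1-e^{-\ell}$. The direction of $E'$ has the same law as $\omega$. ∎

## Appendix C. Proof of the Domain Randomization Upper Bound

We write $O_\star(x)$ for a quantity whose spectral norm is at most $\mathsf{poly}(\|P^\star\|,\tau_B)\,x$. Let $M^\star=A^\star+B^\star K^\star$. The Riccati equation bounds $\|Q\|$, $\|K^\star\|^2$ and $\|M^\star\|^2$ by $\|P^\star\|$. Hence $\theta^\star$ and $\Psi$ are $O_\star(1)$.

### C.1 Proof of Lemma 1(i)

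Suppose the closed loop has spectral radius at least one at an interior point $\theta$ of the support. Then the spectral radius exceeds one near $(1+t)\theta$, for small $t>0$. This neighborhood has positive mass, so the objective is infinite. This proves the first claim.

For the second claim, we now know that $K$ stabilizes the open Frobenius ball of radius $s$ around $\theta^\star$. Put $F=[I;K]$, $M=\theta^\star F$ and $\mu=1+\|\theta^\star\|$.

*The gain.* For real unit vectors $u$ and $v$, let $f(\zeta)=\zeta v^\top F(I-\zeta M)^{-1}u$. For $|\zeta|<1$ and real $|t|<s$, stability at $\theta^\star+tuv^\top$ gives
$$0\ne\det(I-\zeta M-\zeta tuv^\top F)=\det(I-\zeta M)\,(1-tf(\zeta)).$$
So for $0<s'<s$, the function $s'f$ maps the unit disc into $\mathbb C\setminus\{x\in\mathbb R:|x|\ge1\}$. This domain is the conformal image of the disc under $w\mapsto2w/(1+w^2)$. The Schwarz lemma gives $s'|v^\top Fu|=s'|f'(0)|\le2$. Hence $\|F\|\le2/s$ and $1+\|M\|\le2\mu/s$.

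*The resolvent.* Let $|z|=1$, $\|x\|=1$ and $w=(zI-M)x$. After a change of phase, $x=x_1+ix_2$ with real orthogonal vectors satisfying $\|x_1\|\ge\|x_2\|$. If $x_2\neq0$, the real matrix
$$D=\frac{(\operatorname{Re}w)x_1^\top}{\|x_1\|^2}+\frac{(\operatorname{Im}w)x_2^\top}{\|x_2\|^2}$$
makes $z$ an eigenvalue of $M+D$. Thus $s\le\|D\|_F\le\|w\|/\|x_2\|$. In all cases $\|x_2\|\le\|w\|/s$, and therefore
$$\|(zI-M)x_1\|\le3\mu\|w\|/s^2 .$$

Let $\varsigma\in\{\pm1\}$ be nearest to $z$. Since $|\varsigma-\operatorname{Re}z|\le|\operatorname{Im}z|$ and $x_1$ is real, $\|(\varsigma I-M)x_1\|\le\sqrt2\|(zI-M)x_1\|$. Adding $(\varsigma I-M)x_1x_1^\top/\|x_1\|^2$ to $M$ creates the eigenvalue $\varsigma$, so $\|(\varsigma I-M)x_1\|\ge s\|x_1\|\ge s/\sqrt2$.

These inequalities give $\|w\|\ge s^3/(6\mu)$. Hence $\|\Sigma^K(\theta^\star)\|\le\|(zI-M)^{-1}\|_\infty^2\le36\mu^2s^{-6}$. The matrix inside the trace in (3) is $m\times m$ and is $O_\star(s^{-8})$, which proves the claim. ∎

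### C.2 Proof of Lemma 1(ii)

For $K$ stabilizing $\theta$, put $M=A+BK$ and let $P^K$ solve $P^K=Q+K^\top K+M^\top P^KM$. Define
$$\mathcal E(K,\theta)=K+B^\top P^KM,\qquad \mathcal G(K,\theta)=\mathcal E(K,\theta)\,\Sigma^K(\theta)=\tfrac12\nabla_KC(K,\theta).$$

*Step 1: smoothness.* We have $M^{\star\top}P^\star M^\star\preceq P^\star-I$. So $M^\top P^\star M\preceq P^\star-I/2$ on a spectral-norm ball around $(K^\star,\theta^\star)$ of radius $1/\mathsf{poly}(\|P^\star\|,\tau_B)$. On this ball,
$$\|M^t\|^2\le\|P^\star\|\Big(1-\frac1{2\|P^\star\|}\Big)^t .$$
Hence the resolvent is $O_\star(1)$ on the circle, and both Lyapunov solution operators have norm at most $2\|P^\star\|^2$ with respect to the spectral norm. Differentiating the Lyapunov equations shows that $P^K$, $\Sigma^K$, $\mathcal E$ and $\mathcal G$ have derivatives of order at most two that are $O_\star(1)$, as multilinear maps for the spectral norm.

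At $(K^\star,\theta^\star)$ we have $\mathcal E=0$ and $\partial_KP^K=0$, so $\partial_K\mathcal G[J]=\Psi J\Sigma^\star$. Implicit differentiation gives
$$DK(\theta^\star)[X]=-\Psi^{-1}\,\partial_\theta\mathcal G[X]\,(\Sigma^\star)^{-1},\qquad\text{so}\qquad\|X\|_H=O_\star(\sqrt m\,\|X\|). \tag{8}$$

*Step 2: a stationary point.* Consider the map
$$J\mapsto J-\Psi^{-1}\,\mathbf E_{\mathcal D}\,\mathcal G(K^\star+J,\theta)\,(\Sigma^\star)^{-1}.$$
Since $\Psi\succeq I$ and $\Sigma^\star\succeq I$, its value at zero is $O_\star(\varepsilon)$ and its derivative is $O_\star(\|J\|+\varepsilon)$. For $\Lambda_0$ large enough, it is therefore a contraction of a ball of radius $O_\star(\varepsilon)$. Its fixed point gives a gain $K^\circ$ with $\mathbf E_{\mathcal D}\,\mathcal G(K^\circ,\theta)=0$. A Taylor expansion of this equation yields
$$K^\circ-K^\star=DK(\theta^\star)[\bar\theta-\theta^\star]+O_\star(\varepsilon^2). \tag{9}$$

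*Step 3: global optimality.* Fix $\theta$ in the support, and let $K=K^\circ+J$ be any gain that stabilizes it. No bound on $J$ is assumed. A superscript $\circ$ denotes evaluation at $(K^\circ,\theta)$. The cost difference identity (Fazel et al., 2018) is
$$C(K,\theta)-C(K^\circ,\theta)=2\operatorname{tr}(J^\top\mathcal E^\circ\Sigma^K)+\operatorname{tr}\big(J^\top(I+B^\top P^\circ B)J\Sigma^K\big).$$
Let $\mathcal R$ and $\mathcal R^\circ$ be the two closed-loop resolvents, and put $\mathcal U=J\mathcal R$. We use the $L^2$ Frobenius inner product on the circle. Then $\|\mathcal U\|_{L^2}^2=\operatorname{tr}(J\Sigma^KJ^\top)\ge\|J\|_F^2$. The identity $\mathcal R=\mathcal R^\circ+\mathcal R^\circ B\,\mathcal U$ gives
$$\operatorname{tr}\big(J^\top\mathcal E^\circ(\Sigma^K-\Sigma^\circ)\big)=\langle\mathcal U,\mathcal E^\circ\mathcal R^\circ B\,\mathcal U\rangle+\langle J\mathcal R^\circ B\,\mathcal U,\mathcal E^\circ\mathcal R^\circ\rangle .$$
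Here $\mathcal E^\circ=O_\star(\varepsilon)$, and pointwise $\|J\mathcal R^\circ B\,\mathcal U\|_*\le\|J\|_F\|\mathcal R^\circ B\|\|\mathcal U\|_F$. So both terms are $O_\star(\varepsilon)\|\mathcal U\|_{L^2}^2$. For $\Lambda_0$ large enough, it follows that
$$C(K,\theta)-C(K^\circ,\theta)\ge2\langle J,\mathcal G(K^\circ,\theta)\rangle+\tfrac12\|J\|_F^2 .$$
This inequality is trivial when $K$ does not stabilize $\theta$. Averaging over $\mathcal D$ removes the linear term, so $K^\circ$ is the unique minimizer of (2).

*Step 4: the cost.* Step 1 gives $\Sigma^{K^\circ}(\theta^\star)\preceq(1+O_\star(\varepsilon))\Sigma^\star$. By (3) and (9),
$$\sqrt{\mathsf{Gap}(K^\circ)}\le(1+O_\star(\varepsilon))\big(\|\bar\theta-\theta^\star\|_H+O_\star(\sqrt m\,\varepsilon^2)\big).$$
By (8), $\|\bar\theta-\theta^\star\|_H=O_\star(\sqrt m\,\varepsilon)$, and the claim follows. ∎

### C.3 Proof of Theorem 1

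*The good event.* Take $Z$ from Lemma 5. By (G1) and Lemma 4, each of the following holds with probability at least $1-\delta/5$:
$$|Z|_{\mathsf s}\lesssim\sqrt{r+m+L+\ell},\qquad\|Z\Gamma^{-1/2}\|_H\le\sqrt{\operatorname{tr}(H\mathsf{FI}^{-1})}+\sqrt{2\|H\mathsf{FI}^{-1}\|\log(5/\delta)} . \tag{10}$$
The second bound uses $\operatorname{vec}(Z\Gamma^{-1/2})\sim\mathcal N(0,\mathsf{FI}^{-1})$. We work on the intersection of these events with that of Lemma 5, which has probability at least $1-\delta$.

We have $\hat\theta=\theta_X$ with $X=E/\sqrt N$. Moreover,
$$|X|_{\mathsf s}\le\frac{|Z|_{\mathsf s}+\|E-Z\|}{\sqrt N}\lesssim\sqrt{\frac{r+m+L+\ell}N}+\frac qN .$$
For $c_0$ large, (4) gives $|X|_{\mathsf s}\le\beta/2$ and $98L\gamma\sqrt{2/N}\le1$. By Lemma 3, the pilot exists, and
$$\theta_Y\in G_1\ \text{ and }\ |Y|_{\mathsf s}\le\beta\quad\Longrightarrow\quad\theta_Y\in G_0. \tag{11}$$

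*Part (c).* Condition on the data. A uniform point of $G$ is $\hat\theta+E'V^{-1/2}$, with $E'$ as in Lemma 6. That lemma gives $\|E'\|\le8(2\sqrt p+\sqrt{2\ell})\le20\sqrt q$ with probability at least $1-\delta/2$.

The point equals $\theta_Y$ with $Y=X+\sqrt{2/N}\,E'D$, where $D=\hat\Gamma^{-1/2}\Gamma^{1/2}/\sqrt2$ is a contraction. Let $Z'$ be a fresh standard Gaussian matrix. It has the law of $Z'D$ plus an independent centered Gaussian matrix, so $\mathbf E|Z'D|_{\mathsf s}\le\mathbf E|Z'|_{\mathsf s}$. Lemmas 4 and 6, together with (4), now give $|Y|_{\mathsf s}\le\beta$ with probability at least $1-\delta/2$. Part (c) follows from (11).

*Existence of minimizers.* On $G_0$ we have $C(K_0,\theta)\le n\|Q\|\|V\|$, so the objective is finite at $K_0$. It is lower semicontinuous by Fatou's lemma, and it is at least $\|K\|_F^2$. Hence minimizers exist and have finite objective.

*Part (b).* Suppose $\|Y\|_F<\min\{\beta,\frac12\sqrt{q/N}\}$. Then
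$$\|(\theta_Y-\theta^\star)V^{1/2}\|_F<\sqrt q\le\sqrt{d_\theta+\ell}.$$
Lemma 5 gives $\theta_Y\in G_1$, and (11) gives $\theta_Y\in G_0$. These points form an open set, so Lemma 1(i) proves (b).

*Part (a).* Put $\Lambda_1=34^2\max\{\beta^{-2},\Lambda_0^2/\lambda\}$. We distinguish two cases.

Suppose first that $N\ge\Lambda_1q$. Every $\theta_Y\in G_1$ satisfies $\|(\theta_Y-\theta^\star)V^{1/2}\|\le24\sqrt q$, and hence $\|Y\|\le34\sqrt{q/N}\le\beta$. By (11), $G_0=G_1$. This set is symmetric about $\hat\theta$, so $\mathcal D$ has mean $\hat\theta$. Lemma 1(ii) applies with $\varepsilon=34\sqrt{q/(N\lambda)}$. Also, by (8) and Lemma 5,
$$\|\hat\theta-\theta^\star\|_H\le\frac{\|Z\Gamma^{-1/2}\|_H}{\sqrt N}+O_\star\Big(\frac{\sqrt m\,q}{N\sqrt\lambda}\Big).$$
Together with (10), this proves (a).

Suppose now that $N<\Lambda_1q$. By the proof of (b), $G_0$ contains the open Frobenius ball around $\theta^\star$ of radius
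$$s=\min\Big\{1,\ \|\Gamma\|^{-1/2}\min\big\{\beta,\tfrac12\Lambda_1^{-1/2}\big\}\Big\}.$$
Lemma 1(i) and the inequality $1<\Lambda_1q/N$ give
$$\sqrt{\mathsf{Gap}(K_{\mathsf{DR}})}\le\sqrt{\Lambda_0m}\,s^{-4}\le\sqrt{\Lambda_0}\,s^{-4}\Lambda_1\,\frac{\sqrt m\,q}N .$$
The prefactor is bounded by a polynomial in the stated quantities. ∎

## Appendix D. Proof of the Lower Bounds

Write $K=[K_1\ K_2]$ with $K_1$ of size $k\times k$. If $K$ stabilizes the system of Example 1, then $aI+bOK_1$ is stable. Its characteristic polynomial is therefore positive at $a>1$, which means that $\det(O)\det(-bK_1)>0$. Consequently,
$$\text{no gain stabilizes two of these systems with opposite signs of }\det O. \tag{12}$$

**Proof of Theorem 2(a).** We use the second moment method for testing against a mixture (Ingster and Suslina, 2003). Let $\mathbf P_0$ be the law of the data for $O=I$. Let $\mathbf P_v$ be the law for $O=I-2vv^\top$, with $v$ uniform on $\{\pm k^{-1/2}\}^k$. Put $\mathcal L_v=d\mathbf P_v/d\mathbf P_0$ and $\mathcal L=\mathbf E_v\mathcal L_v$.

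The data are equivalent to $2N$ independent pairs. Each consists of a rescaled input $u=gbU_t\sim\mathcal N(0,I_k)$ and the one-step residual of the model $O=I$. Given $u$, the residual is Gaussian with identity covariance. Its mean is zero under $\mathbf P_0$ and $-(2/g)[vv^\top u;0]$ under $\mathbf P_v$. With $s=\langle v,v'\rangle$,
$$\mathbf E_0\mathcal L_v\mathcal L_{v'}=\Big(\mathbf E_ue^{4s\langle v,u\rangle\langle v',u\rangle/g^2}\Big)^{2N}=\Big(1-\frac{8s^2}{g^2}-\frac{16s^2(1-s^2)}{g^4}\Big)^{-N}\le e^{\kappa s^2},$$
where $\kappa=18N/g^2$. The last step uses $g\ge5$.

Hence $\mathbf E_0\mathcal L^2\le e^\kappa$. For independent $v$ and $v'$, the variable $s$ is sub-Gaussian with variance proxy $1/k$. So we also have $\mathbf E_0\mathcal L^2\le(1-2\kappa/k)^{-1/2}\le\sqrt2$ whenever $\kappa\le k/4$.

Consider the event that the output fails to stabilize the system $O=I$. It has probability at most $\delta$ under $\mathbf P_0$. By (12), it has probability at least $1-\delta$ under every $\mathbf P_v$. Cauchy–Schwarz gives
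$$\mathbf E_0\mathcal L^2\ge\frac{(1-\delta)^2}{\delta}\ge\frac9{16\delta}\ge\frac94 .$$
Therefore $\kappa>k/4$ and $\kappa\ge\log\frac9{16\delta}\gtrsim\ell$. ∎

**Proof of Theorem 2(b).** Work on the event of Lemma 5. Let $\theta'$ be obtained from $\theta^\star$ by reversing the sign of one column of $O$. Then
$$\|(\theta'-\theta^\star)V^{1/2}\|_F^2\le2N\|(\theta'-\theta^\star)\Gamma^{1/2}\|_F^2=16N/g^2 .$$
In the first range of $N$ this is less than $d_\theta+\ell$, so $\theta^\star$ and $\theta'$ are interior points of $G$. In the second range it is less than $q$, so both are interior points of $G_1$. Both systems are stabilizable, but by (12) no gain stabilizes them together. The RC objective is therefore infinite for every gain. By Lemma 1(i), so is the DR objective. ∎

**Proof of Theorem 2(c).** First take $a=1$. By Lemma 5, $\sqrt N(\hat A-A^\star)$ converges in law to a centered Gaussian matrix whose $(1,1)$ entry is nondegenerate. The simple eigenvalue $1$ of $A^\star$ moves to a real eigenvalue $\hat A_{11}+O(\|\hat A-A^\star\|^2)$, and the other eigenvalues tend to zero. So the probability that $\hat A$ is stable tends to $1/2$.

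Fix $N$ large enough that this probability exceeds $0.4$. The law of the data is continuous in $a$ in total variation, so the same bound holds for some $a\in(1,2]$.

The law of $(X_t,bU_t)$ does not depend on $b$. We may therefore couple the experiments so that $\hat A$ and $\hat B/b$ stay fixed as $b\to0$. When $\hat A$ is stable, comparison with the zero gain shows that the Riccati matrix of $\hat\theta$ stays bounded. Hence $K(\hat\theta)\to0$, and $A^\star+B^\star K(\hat\theta)$ tends to $A^\star$, whose spectral radius is $a>1$. By Fatou's lemma, CE fails with probability at least $1/3$ for all sufficiently small $b$. ∎
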